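\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,xspace}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\fgd}{\textsc{Fgd}\xspace}
\newcommand{\bgd}{\textsc{Bgd}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pp}{\mathcal{P}_{+}}
\newcommand{\Xo}{X^{\star}}
\newcommand{\Xc}{X^{\circ}}
\newcommand{\fo}{f^{\star}}
\newcommand{\kp}{\kappa_{+}}
\newcommand{\km}{\kappa_{-}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fn}[1]{\|#1\|_F}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

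\title{How Much Tail Can Be Dropped?\\
Sharp Thresholds for Rank-Constrained Semi-definite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $f(UU^\top)$ over $U\in\R^{n\times r}$ when $f$ is strongly convex with condition number $\kappa$ and its positive semi-definite minimizer $\Xo$ has rank larger than $r$. Bhojanapalli, Kyrillidis and Sanghavi analyzed factored gradient descent (\fgd) for this problem when the relative tail $t=\fn{\Xo-\Xo_r}/\sigma_r(\Xo)$ is very small. We determine how far that assumption can be relaxed, by any algorithm.

The optimal approximation ratio for the excess loss, with a number of oracle queries subexponential in $r$, is $1$ for $t\le1/\kappa$, is $\kappa(\kappa-1)t^2/(2\kappa t-\kappa t^2-1)$ for $1/\kappa\le t\le1$, and is $\kappa$ for $t\ge1$. Given $\Xo$, any larger ratio is reached with a dimension-free number of queries; any smaller ratio needs $e^{\Omega(r)}$.

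Linear convergence stops slightly earlier, at $t_1=2/\big(\kappa+1+(\kappa-1)\sqrt{1+1/\kappa}\big)$. Below $t_1$, \fgd with its original step size converges linearly from $\Xo_r$ to the global rank-$r$ optimum. Above $t_1$, every algorithm needs $\Omega(\eps^{-1/2})$ queries to reach accuracy $\eps$.
\end{abstract}

\section{Introduction}

Let $f$ be an $m$-strongly convex, $M$-smooth function of a symmetric $n\times n$ matrix, with $\kappa=M/m>1$. The convex problem
\begin{equation}\label{eq:convex}
\text{minimize}\quad f(X)\quad\text{subject to}\quad X\succeq0
\end{equation}
has a unique solution $\Xo$, with value $\fo$. In large instances it is often replaced by the factored problem \cite{BM}
\begin{equation}\label{eq:factored}
\underset{U\in\R^{n\times r}}{\text{minimize}}\quad f(UU^\top),
\end{equation}
whose optimal value we call $f_r$. If $r\ge\rank(\Xo)$, the two problems have the same solution. This paper concerns the case $r<\rank(\Xo)$, which is typical for noisy data. The natural measure of the mismatch is the \emph{relative tail}
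\[
t(f):=\frac{\fn{\Xo-\Xo_r}}{\sigma_r(\Xo)},
\]
where $\Xo_r$ is a best rank-$r$ approximation of $\Xo$.

Bhojanapalli, Kyrillidis and Sanghavi \cite{BKS} treat this case under their assumption $(A3)$:
\begin{equation}\label{eq:A3}
t(f)\le\frac{1}{200\,\kappa^{3/2}\,\tau},\qquad\text{where }\tau:=\frac{\sigma_1(\Xo)}{\sigma_r(\Xo)}.
\end{equation}
Their Theorem 4.2 states that gradient descent on \eqref{eq:factored}, called \fgd, then converges linearly from a good starting point to a neighborhood of $\Xo_r$, of radius proportional to the tail. This leaves three questions. How large can the tail be? Can the error floor be removed? And what is the best guarantee when the tail is too large for \eqref{eq:factored} to be solved?

\medskip
\noindent\textbf{Overview of our results.}
We answer these questions, with exact constants, in the first-order oracle model of \cite{BKS}. Say that a positive semi-definite (PSD) matrix $X$ of rank at most $r$ \emph{has ratio} $\rho$ if $f(X)-\fo\le\rho\,(f_r-\fo)$. Define
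\begin{equation}\label{eq:rho}
\rho(\kappa,t):=
\begin{cases}
1,&0\le t\le1/\kappa,\\[2pt]
\dfrac{\kappa(\kappa-1)t^2}{2\kappa t-\kappa t^2-1},&1/\kappa\le t\le1,\\[8pt]
\kappa,&t\ge1,
\end{cases}
\qquad\quad
\frac1{t_p(\kappa)}:=\frac{\kappa+1}2+\frac{\kappa-1}2\sqrt{1+\frac1{p\kappa}},
\end{equation}
for $p=1,2,\dots$ The thresholds satisfy $1/(\kappa+\frac14)<t_1<t_2<\cdots$ and $t_p\to1/\kappa$. We prove the following.
\begin{itemize}[leftmargin=0.8cm]
\item[$(i)$] \emph{An exponential lower bound.} For $t>1/\kappa$, any ratio below $\rho(\kappa,t)$ requires $e^{\Omega(r)}$ queries, even for randomized algorithms that know $\Xo$. Past the same threshold, \eqref{eq:factored} is NP-hard for weighted least squares.
\item[$(ii)$] \emph{A matching algorithm.} For every $t$, a branching variant of projected gradient descent started at $\Xo$ reaches ratio $(1+\eps)\rho(\kappa,t)$. Its number of queries depends only on $\kappa$ and $\eps$.
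\item[$(iii)$] \emph{The range of linear convergence.} For $t<t_1$, \fgd converges linearly to the global solution of \eqref{eq:factored}, with no error floor. For $t>t_p$, every algorithm needs $\Omega(\eps^{-p/2})$ queries. So no method converges linearly beyond the threshold of \fgd.
\end{itemize}
For example, take $\kappa=10$. Condition \eqref{eq:A3} forces $t<0.00016$. Linear convergence in fact persists up to $t_1\approx0.098$, and approximation schemes exist up to $t=0.1$. At $t=1/2$ the optimal ratio is $45/13$.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:algo} describes the two algorithms. The theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:init} explains why an approximation of $\Xo$ is enough. The proofs are in Section~\ref{sec:proofs} and the appendices, and Section~\ref{sec:related} compares with earlier work.

\section{Preliminaries}\label{sec:prelim}

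\noindent\textbf{Notation.}
$\Sy^n$ is the space of symmetric $n\times n$ matrices with the trace inner product. The Frobenius, spectral and nuclear norms are $\fn\cdot$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Eigenvalues $\lambda_i$ are in decreasing order, $\Pp$ is the projection onto the PSD cone, and
\[
\C:=\{X\succeq0:\rank(X)\le r\},\qquad 1\le r<n.
\]
For $X\succeq0$, $X_r$ keeps the top $r$ eigenpairs, and $\tail(X):=\fn{X-X_r}$. We write $\kappa_\pm:=(\kappa\pm1)/2$, so that $\kp^2-\km^2=\kappa$.

We use four standard facts.
\begin{itemize}[leftmargin=1cm,itemsep=1pt]
\item[(F1)] (Eckart--Young \cite{HJ}.) For $X\succeq0$, $\tail(X)$ is the distance from $X$ to the matrices of rank at most $r$. In particular, $\tail$ is $1$-Lipschitz.
\item[(F2)] (Hoffman--Wielandt \cite{HJ}.) $\sum_i(\lambda_i(A)-\lambda_i(B))^2\le\fn{A-B}^2$ for $A,B\in\Sy^n$.
\item[(F3)] (\cite[Theorem 2.1.5]{Nes}.) If $h$ is convex and $L$-smooth on $\Sy^n$, then
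$h(Y)-h(X)-\ip{\nabla h(X)}{Y-X}\ge\frac1{2L}\fn{\nabla h(Y)-\nabla h(X)}^2$.
\item[(F4)] (Optimality in \eqref{eq:convex}.) $Z:=\nabla f(\Xo)$ satisfies $Z\succeq0$ and $Z\Xo=0$. We do not assume $Z=0$.
\end{itemize}

\noindent\textbf{Assumptions.}
We work with the following class.

\begin{definition}
$\F(\kappa,t)$ consists of the differentiable $f:\Sy^n\to\R$ that are $m$-strongly convex and have an $M$-Lipschitz gradient in the Frobenius norm, with $M/m=\kappa$, and that satisfy $\sigma_r(\Xo)>0$ and $t(f)\le t$.
\end{definition}

Strong convexity and smoothness are required on all of $\Sy^n$, whereas \cite{BKS} also allows restricted strong convexity. Our lower bounds therefore apply to their class as well. Our upper bounds are claimed only for $\F(\kappa,t)$.

An algorithm is given $m$, $M$, $r$ and $\Xo$. It may query $f$ and $\nabla f$ at any point of $\Sy^n$, adaptively and at random, and it outputs a point of $\C$. We count its worst-case number of queries. The lower bounds hold even if a query reveals $f$ in an arbitrarily small neighborhood of the query point.

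\medskip
\noindent\textbf{Normalization.}
Replacing $f$ by $X\mapsto f(\sigma X)/(m\sigma^2)$, with $\sigma=\sigma_r(\Xo)$, preserves ratios and relative tails and rescales the iterates of \fgd. Outside the definition of \fgd and the statements of Section~\ref{sec:main}, we therefore assume
\[
m=1,\qquad M=\kappa,\qquad\sigma_r(\Xo)=1,
\]
unless we say otherwise.

\section{Factored and branching gradient descent}\label{sec:algo}

\paragraph{Factored gradient descent.}
Starting from $X^0=U^0U^{0\top}$, \fgd \cite{BKS} iterates
\begin{equation}\label{eq:fgd}
U^{k+1}=U^k-\eta\,\nabla f(X^k)U^k,\qquad X^k=U^kU^{k\top},\qquad
\eta=\frac1{16\,(M\|X^0\|_2+\|\nabla f(X^0)\|_2)}.
\end{equation}
We use it without change.

\paragraph{Branching gradient descent.}
For larger tails we search a tree of PSD matrices whose size does not depend on the dimension. Let $t=t(f)$ and $\eps\in(0,1]$. If $t=0$ or $t\ge1$, \bgd returns $\Xo_r$. Otherwise it proceeds as follows.

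\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.} Branching gradient descent (\bgd).
\begin{enumerate}[leftmargin=0.6cm,itemsep=1pt]
\item Set $\delta=(\eps/(27\kappa))^2$, \ $k=\lceil9\kappa/\delta^2\rceil$, \ $\gamma=\delta/k^2$, \ $\ell=\kappa+\kappa/\delta$ \ and \ $K=\lceil\kappa/\gamma^2\rceil+1$.
\item Take $\Xo$ as the root. Expand each node $Y$ that has depth less than $K$ and $\fn{Y-\Xo}\le2\sqrt\kappa\,t$. Let $P_0$ and $P$ be the spectral projectors of $Y$ for the intervals $[0,\delta t]$ and $(\delta t,1-\delta t)$. The children of $Y$ are:
\begin{enumerate}[itemsep=0pt]
\item[(a)] $\Pp(Y-\nabla f(Y)/\ell)$;
\item[(b)] $Y-YP_0$;
\item[(c)] $\Pp(Y\pm\gamma tE)$, for $E$ in an orthonormal basis of $\{E\in\Sy^n:E=PEP\}$.
\end{enumerate}
\item Among the truncations $Y_r$ of all nodes $Y$, return one with the smallest value of $f$.
\end{enumerate}
\end{minipage}}
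\end{center}

To see where \eqref{eq:rho} comes from, consider $Y=\diag(I_r,s)$ with $0<s<1$. We can reach $\C$ by deleting the last entry, at squared distance $s^2$. We can also keep that entry and rotate the null vector into the top eigenspace. The cheapest such move has squared length
\[
\psi(s):=1-(1-s)_+^2,\qquad\text{that is, }2s-s^2\text{ for }s\le1.
\]
The rotation is longer, but it can point in exponentially many nearly orthogonal directions, and $f$ may have curvature $1$ in just one of them and curvature $\kappa$ elsewhere. Deleting an amount $t-s$ and rotating away the rest then costs $\frac12\big(\kappa(t-s)^2+\psi(s)\big)$, while truncation costs $\frac12\kappa t^2$. The largest quotient of these two costs is $\rho(\kappa,t)$. The moves (c) exhaust the directions that are few enough to enumerate, and the analysis shows that nothing worse than this hidden rotation remains.

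\paragraph{Computational complexity.}
An expanded node has $\fn{Y-\Xo_r}\le3\sqrt\kappa\,t$, and the spectrum of $\Xo_r$ lies in $\{0\}\cup[1,\infty)$. By (F2), $\rank(P)\,\delta^2t^2\le9\kappa t^2$, so $\rank(P)\le k$. The tree thus has at most $(k^2+k+3)^K=\exp\big((2\kappa/\eps)^{O(1)}\big)$ nodes. Each node costs two queries and $O(1)$ eigendecompositions. The constant is far too large for practice; the purpose of \bgd is to show that the lower bound is exact.

\section{Complexity as a function of the tail}\label{sec:main}

\subsection{The optimal approximation ratio}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\kappa>1$, $t>1/\kappa$ and $1\le\rho'<\rho(\kappa,t)$. There are $c>0$ and $r_0$ such that the following holds for all $n>r\ge r_0$. An algorithm that achieves ratio $\rho'$ with probability at least $1/2$ on each $f\in\F(\kappa,t)$ must make at least $e^{cr}$ queries. The hard instances are $C^\infty$ and have $\tau=1$ and $\nabla f(\Xo)=0$.
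\end{theorem}

\begin{theorem}[Matching upper bound]\label{thm:upper}
For every $f\in\F(\kappa,t)$ and $\eps\in(0,1]$, \bgd returns $\widehat X\in\C$ with
\[
f(\widehat X)-\fo\le(1+\eps)\,\rho(\kappa,t)\,(f_r-\fo).
\]
It makes $\exp\big((2\kappa/\eps)^{O(1)}\big)$ queries, regardless of $n$, $r$, $\tau$ and $\nabla f(\Xo)$.
\end{theorem}

So \eqref{eq:factored} has an approximation scheme with polynomially many queries on $\F(\kappa,t)$ if and only if $t\le1/\kappa$. Neither $\tau$ nor the exponent $3/2$ in \eqref{eq:A3} plays a role. Hardness past $1/\kappa$ also occurs for explicitly given quadratics.

\begin{proposition}[NP-hardness]\label{prop:np}
Fix rationals $\kappa>1$ and $t\in(1/\kappa,1]$, and let $\Xo=\diag(I_r,t)$. There is $c>0$ such that it is NP-hard to compute $f_r$ within $c/r^2$ for $f(X)=\frac12\sum_{ij}w_{ij}(X-\Xo)_{ij}^2$, given $r$ and symmetric weights $w_{ij}\in[1,\kappa]$.
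\end{proposition}

\subsection{The threshold for linear convergence}

\begin{theorem}[Linear convergence of \fgd]\label{thm:fgd}
Let $0<\theta<1$ and $f\in\F(\kappa,\theta t_1)$. Let $X^0\in\C$ satisfy
\begin{equation}\label{eq:start}
f(X^0)-\fo\le\tfrac M2\big(\theta t_1\sigma_r(\Xo)\big)^2,
\end{equation}
as $X^0=\Xo_r$ always does. Then $f$ has a unique minimizer $\Xc$ on $\C$, and the iterates \eqref{eq:fgd} satisfy
\[
\frac{(1-\theta)m}8\,\fn{X^k-\Xc}^2\le f(X^k)-f_r\le\Big(1-\frac{(1-\theta)^5}{512}\,\eta\,m\,\sigma_r(\Xo)\Big)^k\big(f(X^0)-f_r\big).
\]
\end{theorem}

For fixed $\theta$, the rate has the same form, $1-\Omega(\eta m\sigma_r(\Xo))$, as in \cite{BKS}. The admissible tail is larger by a factor of order $\tau\sqrt\kappa$, and the limit is the global optimum of \eqref{eq:factored}. We have not optimized the factor $(1-\theta)^5/512$. The threshold $t_1$, however, cannot be raised.

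\begin{theorem}[No linear rate past $t_1$]\label{thm:poly}
Let $\kappa>1$, let $p\ge1$ be an integer, and let $t>t_p(\kappa)$. There are $c,\eps_0>0$ such that the following holds for all $n>r\ge p$ and $0<\eps<\eps_0$. An algorithm that returns $X\in\C$ with $f(X)-f_r\le\eps\,m\,\sigma_r(\Xo)^2$, with probability at least $1/2$ on each $f\in\F(\kappa,t)$, must make at least $c\,\eps^{-p/2}$ queries.
\end{theorem}

The case $p=1$ already applies to $2\times2$ matrices. At $t=1/\kappa$ the theorem applies for every $p$. Hence no dimension-free query bound as in Theorem~\ref{thm:upper} can be polynomial in $1/\eps$.

\section{Initialization}\label{sec:init}

Supplying $\Xo$ makes the lower bounds stronger. For the algorithms, an approximation is enough. Accelerated projected gradient descent \cite{Nes} finds $Y\succeq0$ with $\fn{Y-\Xo}\le\zeta$ in $O(\sqrt\kappa\log(\kappa\fn\Xo/\zeta))$ queries. Put
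\[
\widetilde X=\Pp\big(Y-\nabla f(Y)/\kappa\big),\qquad E=\nabla f(\widetilde X)-\nabla f(Y)-\kappa(\widetilde X-Y).
\]
The map $X\mapsto X-\nabla f(X)/\kappa$ is non-expansive, so $\fn{\widetilde X-\Xo}\le\zeta$ and $\fn E\le2\kappa\zeta$. By the optimality condition of the projection, $\widetilde X$ is the \emph{exact} PSD minimizer of $f_E:=f-\ip E\cdot$. In particular, $f(\widetilde X)-\fo\le\ip E{\widetilde X-\Xo}\le2\kappa\zeta^2$.

Let $t=t(f)>0$. For \fgd, Lemma~\ref{lem:round} below shows that $\widetilde X_r$ satisfies \eqref{eq:start} whenever $t+3\zeta\le\theta t_1$.

For \bgd, run the algorithm on $f_E$. The excess losses of $f$ and $f_E$ at $X$ differ by at most $2\kappa\zeta(\fn{X-\widetilde X}+\zeta)$. For $\zeta\le\frac12\min\{t,1\}$, the output and the rank-$r$ minimizers of both functions lie within $O(\sqrt\kappa\,t)$ of $\widetilde X$, while $f_r-\fo\ge t^2/2$. The two relative tails differ by a factor $1+O(\zeta/\min\{t,1\})$, and $\rho(\kappa,\lambda t)\le\lambda^2\rho(\kappa,t)$ for $\lambda\ge1$. So taking $\zeta$ to be a small multiple of $\eps\kappa^{-3/2}\min\{t,1\}$ costs one more factor $1+\eps$.

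\section{Proofs of the main theorems}\label{sec:proofs}

\subsection{Basic tools}

For $X\succeq0$ put $F(X):=\sqrt{2(f(X)-\fo)/\kappa}$. Also put $\tilde f(X):=f(X)-\fo-\ip ZX$. By (F4), $\tilde f$ and its gradient vanish at $\Xo$. So (F3) gives
\begin{equation}\label{eq:selfbound}
\fn{\nabla\tilde f(X)}^2\le2\kappa\tilde f(X).
\end{equation}

\begin{lemma}[Truncation]\label{lem:round}
For every $Y\succeq0$, we have $F(Y_r)\le F(Y)+\tail(Y)$.
\end{lemma}

\begin{proof}
Let $b=\sqrt{\kappa/2}\,\tail(Y)$. Smoothness and \eqref{eq:selfbound} give $\tilde f(Y_r)\le(\tilde f(Y)^{1/2}+b)^2$. Since $0\le\ip Z{Y_r}\le\ip ZY$, we obtain $f(Y_r)-\fo\le\big((\tilde f(Y)+\ip ZY)^{1/2}+b\big)^2$.
\end{proof}

Together with strong convexity and (F1), this gives, for $t=t(f)$,
\begin{equation}\label{eq:sandwich}
t^2\le2(f_r-\fo)\le2\big(f(\Xo_r)-\fo\big)\le\kappa t^2.
\end{equation}
The function $\psi$ is concave and non-decreasing on $[0,\infty)$, with $\psi(0)=0$. Hence it is subadditive.

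\begin{lemma}[The ratio]\label{lem:scalar}
Let $0<t\le1$ and $\rho=\rho(\kappa,t)$. Then
\begin{equation}\label{eq:var}
\min_{0\le s\le t}\big[\kappa(t-s)^2+\psi(s)\big]=\kappa t^2/\rho,
\end{equation}
and the minimum is attained at $s=(\kappa t-1)_+/(\kappa-1)$. Moreover, for all $a,s\ge0$,
\begin{equation}\label{eq:scalar}
\kappa\min\{t,a+s\}^2\le\rho\,\big(\kappa a^2+\psi(s)\big).
\end{equation}
\end{lemma}

\begin{proof}
The bracket equals $\kappa t^2-2(\kappa t-1)s+(\kappa-1)s^2$, which gives \eqref{eq:var}. This is \eqref{eq:scalar} for $a+s=t$, and the case $a+s>t$ follows by monotonicity. If $a+s=\lambda t$ with $0<\lambda<1$, apply \eqref{eq:scalar} to $(a/\lambda,s/\lambda)$ and use $\psi(s)\ge\lambda\psi(s/\lambda)\ge\lambda^2\psi(s/\lambda)$.
\end{proof}

Both oracle lower bounds use the classical hiding argument \cite{NY}.

\begin{lemma}[Hiding]\label{lem:hide}
Let $h_0,h_1,\dots,h_N$ have the same PSD minimizer. Suppose that, for each $i\ge1$, $h_i=h_0$ outside a closed set $S_i$ that contains every acceptable output for $h_i$. Suppose also that each point lies in at most $J$ of the sets $S_i$. Then an algorithm that succeeds with probability at least $1/2$ on each $h_i$, $i\ge1$, needs at least $N/(2J)-1$ queries.
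\end{lemma}

\begin{proof}
Let $T$ be the query bound. Fix the random seed and run the algorithm on $h_0$ for at most $T$ queries. The queries and the output meet at most $(T+1)J$ of the sets. For every other $i$, the run on $h_i$ is identical and fails. Averaging over $i$ and the seed gives $(T+1)J/N\ge1/2$.
\end{proof}

\subsection{Proof of the exponential lower bound (Theorem~\ref{thm:lower})}

Since $\F(\kappa,1)\subseteq\F(\kappa,t)$ for $t\ge1$, we may assume $t\le1$. Put $\Xo=\diag(I_r,t,0)$, $e=e_{r+1}$ and $s=(\kappa t-1)/(\kappa-1)\in(0,t]$. Let $\delta>0$ be small.

\medskip
\noindent\textit{Step I: Many nearly orthogonal rotations.}
For a unit vector $w\in\mathrm{span}(e_1,\dots,e_r)$, let $v=\sqrt{1-s}\,e+\sqrt s\,w$ and $X_w=\diag(I_{r+1},0)-vv^\top\in\C$. Then
\[
X_w-\Xo=(s-t)\,ee^\top+\sqrt{\psi(s)}\,B_w,\qquad
B_w:=-\frac{\sqrt{s(1-s)}\,(ew^\top+we^\top)+s\,ww^\top}{\sqrt{\psi(s)}}.
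\]
We have $\ip{B_w}{ee^\top}=0$ and $\psi(s)\ip{B_w}{B_{w'}}=2s(1-s)\ip w{w'}+s^2\ip w{w'}^2$. Thus $\fn{B_w}=1$ and $|\ip{B_w}{B_{w'}}|\le|\ip w{w'}|$.

Two independent uniform vectors in $\{\pm r^{-1/2}\}^r$ have $|\ip w{w'}|>\delta^2/2$ with probability at most $2e^{-\delta^4r/8}$, by Hoeffding's inequality. A union bound yields $N=\lfloor e^{\delta^4r/16}\rfloor$ vectors with pairwise $|\ip w{w'}|\le\delta^2/2$. From now on, $w$ ranges over these.

\medskip
\noindent\textit{Step II: The functions.}
Take $\chi\in C^\infty(\R)$ with $\chi=0$ on $(-\infty,0]$, $0\le\chi''\le1$, and $\chi''=1$ on $[\delta,\infty)$. Then $0\le\chi'(q)\le q_+$ and $\chi(q)\ge\frac12(q-\delta)_+^2$. Set $a=(\kappa-1)/(\delta+(1+\delta)^2)$ and $\kappa_\delta=\kappa-a\delta$. With $D=X-\Xo$, define
\[
q_w(X)=\ip{B_w}D-\delta\sqrt{1+\fn D^2},\qquad
h_0(X)=\tfrac{\kappa_\delta}2\fn D^2,\qquad
h_w=h_0-a\,\chi(q_w).
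\]
We have $q_w\le\fn D$, $\fn{\nabla q_w}\le1+\delta$ and $0\succeq\nabla^2q_w\succeq-\delta(1+\fn D^2)^{-1/2}I$. So the Hessian $\chi''\,\nabla q_w\otimes\nabla q_w+\chi'\,\nabla^2q_w$ of $\chi(q_w)$ has its spectrum in $[-\delta,(1+\delta)^2]$. By the choice of $a$, the Hessian of $h_w$ has its spectrum in $[1,\kappa]$.

Near $\Xo$ we have $q_w<0$, so $h_w=h_0$ there. Hence $h_w$ is minimized at $\Xo$, with zero value and gradient, and $h_w\in\F(\kappa,t)$.

\medskip
\noindent\textit{Step III: The gap.}
Let $S_w=\{q_w\ge0\}$. By (F1), each $X\in\C\setminus S_w$ has $h_w(X)=h_0(X)\ge\kappa_\delta t^2/2$. On the other hand, $h_w(X_w)$ does not depend on $w$, $r$ or $n$, and as $\delta\to0$ it tends to
\[
\tfrac\kappa2\big((t-s)^2+\psi(s)\big)-\tfrac{\kappa-1}2\psi(s)=\frac{\kappa t^2}{2\rho(\kappa,t)},
\]
by \eqref{eq:var}. Fix $\delta=\delta(\kappa,t,\rho')$ so that $\rho'h_w(X_w)<\kappa_\delta t^2/2$. Then every output with ratio $\rho'$ for $h_w$ lies in $S_w$.

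\medskip
\noindent\textit{Step IV: Bounded overlap.}
If $X\in S_w$, then $\ip{B_w}D>\delta\fn D$. If this holds for $J$ vectors $w$, summing over them gives $J\delta<\fn{\sum B_w}\le(J+J^2\delta^2/2)^{1/2}$. So $J\le2/\delta^2$. Lemma~\ref{lem:hide} now requires $\delta^2N/4-1=e^{\Omega(r)}$ queries.\qed

\subsection{Proof of the matching upper bound (Theorem~\ref{thm:upper})}

The key inequality says that reducing the rank without changing the block of the lower eigenvalues costs at least as much as the rotation of Section~\ref{sec:algo}. It is proved in Appendix~\ref{app:rank}.

\begin{lemma}[Cost of reducing the rank]\label{lem:rank}
Let $X,Y$ be PSD matrices of the same size, with $\rank(X)\le r$. Let $\sigma>0$, and let $P$ be the spectral projector of $Y$ for $[0,\sigma)$. Then
\[
\fn{X-Y}^2+2\sigma\|P(X-Y)P\|_*\ge\sigma^2\sum_{j>r}\psi\big(\lambda_j(Y)/\sigma\big).
\]
\end{lemma}

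Since $\rho$ is non-decreasing in $t$, we take $t=t(f)$. The cases $t=0$ and $t\ge1$ follow from \eqref{eq:sandwich}, so let $0<t<1$. Let $\Xc$ minimize $f$ on $\C$, and put $\phi=2(f_r-\fo)$ and $R=\sqrt\kappa\,t$. Then $t^2\le\phi\le R^2$ and $\fn{\Xc-\Xo}\le R$.

Walk down from the root, moving to a child whenever this lowers the squared distance to $\Xc$ by at least $\gamma^2t^2$. The walk stays within $R$ of $\Xc$, hence within $2R$ of $\Xo$, and it has at most $\kappa/\gamma^2<K$ steps. So it ends at an expanded node $Y$. With $\Delta:=\Xc-Y$, we have $\fn\Delta\le R$ and
\begin{equation}\label{eq:stuck}
\fn\Delta^2-\fn{\Xc-Y'}^2<\gamma^2t^2\qquad\text{for every child }Y'\text{ of }Y.
\end{equation}
We apply \eqref{eq:stuck} to each type of child.

\medskip
\noindent\textit{Step I: The gradient child.}
Let $Y^+$ be child (a), and put $a=F(Y^+)$. The optimality condition of the projection gives
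\[
\ip{\nabla f(Y)}{Y^+-\Xc}\le\tfrac\ell2\big(\fn\Delta^2-\fn{\Xc-Y^+}^2-\fn{Y^+-Y}^2\big).
\]
Smoothness and strong convexity at $Y$ give
\[
f(Y^+)-f(\Xc)\le\ip{\nabla f(Y)}{Y^+-\Xc}+\tfrac\kappa2\fn{Y^+-Y}^2-\tfrac12\fn\Delta^2.
\]
Combining these with \eqref{eq:stuck} and $\ell\gamma^2\le\delta$, we get
\begin{equation}\label{eq:stepI}
\kappa a^2+\fn\Delta^2+\tfrac\kappa\delta\fn{Y^+-Y}^2\le\phi+\delta t^2\le(1+\delta)\phi.
\end{equation}
In particular, $\fn{Y^+-Y}\le\sqrt{2\delta}\,t$.

\medskip
\noindent\textit{Step II: The small eigenvalues.}
Let $S=YP_0$. For child (b), \eqref{eq:stuck} reads $\fn S^2-2\ip S{\Xc}<\gamma^2t^2$. To bound the inner product, write $\Xc\preceq2(\Xc)^2+\Pp\big(\Xc-2(\Xc)^2\big)$. By (F2), at most $4R^2$ of the top $r$ eigenvalues of $\Xc$ are below $1/2$. As $\lambda-2\lambda^2\le1/8$ and $\rank(\Xc)\le r$, the last matrix has trace at most $R^2/2$. Since $0\preceq S\preceq\delta P_0$ and $\Xc P_0=S+\Delta P_0$,
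\[
\ip S\Xc\le\delta\big(2\fn{\Xc P_0}^2+\tfrac12R^2\big)\le\delta\big(4\fn S^2+\tfrac92R^2\big).
\]
Thus $(1-8\delta)\fn S^2\le\gamma^2t^2+9\delta R^2$, and so $\fn S\le\sqrt{20\delta\kappa}\,t$.

\medskip
\noindent\textit{Step III: The intermediate eigenvalues.}
The projection $\Pp$ does not increase the distance to $\Xc$. So \eqref{eq:stuck} for the children (c) gives $|\ip E\Delta|<\gamma t$ for each basis element $E$. As $\rank(P)\le k$, this yields $\|P\Delta P\|_*\le k^2\gamma t=\delta t$.

Put $s=\tail(Y-S)$ and $\sigma=1-\delta t$. Apply Lemma~\ref{lem:rank} to the compressions of $\Xc$ and $Y$ to the range of $I-P_0$. Since $\psi$ is monotone, subadditive and at most $1$,
\[
\fn\Delta^2\ge\sigma^2\psi(s)-2\delta t\ge\psi(s)-4\delta t.
\]
Let $\beta=2\sqrt\delta$, $s_1=\min\{s,t\}$ and $s_0=(s_1-\beta t)_+$. If $s_0>0$, concavity gives
\[
\psi(s_1)-\psi(s_0)\ge\psi(t)-\psi(t-\beta t)=\beta t\,(2-2t+\beta t)\ge\beta^2t=4\delta t.
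\]
Hence $\fn\Delta^2\ge\psi(s_0)$. This also holds when $s_0=0$.

\medskip
\noindent\textit{Step IV: Combining the bounds.}
The output $\widehat X$ is at least as good as $\Xo_r$ and $(Y^+)_r$. By (F1), $\tail(Y^+)\le s+\fn S+\fn{Y^+-Y}$. So Lemma~\ref{lem:round} gives
\[
F(\widehat X)\le\min\{t,\,a+\tail(Y^+)\}\le\min\{t,a+s_0\}+\beta t+\fn S+\fn{Y^+-Y}\le\min\{t,a+s_0\}+8\sqrt{\delta\kappa}\,t.
\]
By \eqref{eq:scalar}, Step III and \eqref{eq:stepI}, we have $\kappa\min\{t,a+s_0\}^2\le\rho(1+\delta)\phi$, where $\rho=\rho(\kappa,t)$. Since $t\le\sqrt{\rho\phi}$,
\[
\sqrt\kappa\,F(\widehat X)\le(1+9\kappa\sqrt\delta)\sqrt{\rho\phi}=(1+\eps/3)\sqrt{\rho\phi}.
\]
Squaring proves the theorem.\qed

\subsection{Proof of linear convergence (Theorem~\ref{thm:fgd})}

Put $\bar t=\theta t_1$ and $\mathcal L=\{X\in\C:F(X)\le\bar t\,\}$. This set contains $X^0$. By \eqref{eq:sandwich}, it also contains $\Xo_r$ and every minimizer of $f$ on $\C$.

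For $X\in\mathcal L$, write $D=X-\Xo$ and $H=\nabla f(X)-Z$. Since $\kappa\bar t\le\theta$, strong convexity gives $\fn D\le\sqrt\kappa\,\bar t\le\theta/\sqrt\kappa$. Apply (F3) to the convex, $(\kappa-1)$-smooth function $f-\frac12\fn\cdot^2$. Adding the inequalities for the two orders of $X$ and $\Xo$ gives \eqref{eq:I} below. Using one of them with $\tilde f(X)\le\kappa\bar t^{\,2}/2$ gives \eqref{eq:II}.
\begin{align}
\fn H^2+\kappa\fn D^2&\le2\kp\ip HD,\label{eq:I}\\
\fn H^2+\kappa\fn D^2&\le2\ip HD+\kappa(\kappa-1)\bar t^{\,2}.\label{eq:II}
\end{align}
In Appendix~\ref{app:pl} we deduce that the gradient dominates the error on all of $\mathcal L$.

\begin{lemma}[Gradient dominance]\label{lem:pl}
Every $X=UU^\top\in\mathcal L$ satisfies $\fn{\nabla f(X)U}^2\ge\frac{(1-\theta)^5}{256}\,(f(X)-f_r)$. Moreover, if $\Xc$ minimizes $f$ on $\C$, then $f(Y)-f_r\ge\frac{1-\theta}8\fn{Y-\Xc}^2$ for all $Y\in\C$.
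\end{lemma}

\noindent\textit{Step I: The step size is safe throughout $\mathcal L$.}
Let $\Lambda=\kappa\|X^0\|_2+\|\nabla f(X^0)\|_2=1/(16\eta)$. Inequality \eqref{eq:I} says that $\fn{H-\kp D}\le\km\fn D$. Use this at $X^0$ and test with a top unit eigenvector $v$ of $\Xo$, for which $Zv=0$:
\[
v^\top\nabla f(X^0)v\le\kp\big(\|X^0\|_2-\|\Xo\|_2\big)+\km/\sqrt\kappa.
\]
As $\|\Xo\|_2\ge1$, we get $\Lambda\ge\frac12(\kappa+1-\sqrt\kappa)\|\Xo\|_2\ge\frac38\kappa\|\Xo\|_2$. For $X\in\mathcal L$ we have $\|X\|_2\le2\|\Xo\|_2$ and $\|\nabla f(X)\|_2\le\Lambda+2\kappa$. Hence $\eta\kappa\|X\|_2\le\frac13$ and $\eta\|\nabla f(X)\|_2\le\frac25$.

\medskip
\noindent\textit{Step II: Descent.}
Let $X=UU^\top\in\mathcal L$ and $V=\nabla f(X)U$. The next iterate satisfies $X^+-X=-\eta(VU^\top+UV^\top)+\eta^2VV^\top$. So $\fn{X^+-X}\le\frac{12}5\eta\fn V\|U\|_2$, and smoothness gives
\[
f(X^+)-f(X)\le\eta\fn V^2\Big(-2+\tfrac25+\tfrac16\big(\tfrac{12}5\big)^2\Big)\le-\tfrac\eta2\fn V^2.
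\]
Thus the iterates stay in $\mathcal L$, and Lemma~\ref{lem:pl} gives all the claims.\qed

\subsection{Proof of the polynomial lower bound (Theorem~\ref{thm:poly})}

Here $m=1$, but we do not normalize $\sigma_r(\Xo)$. By continuity, choose $\kappa'\in(1,\kappa)$ with $t':=t_p(\kappa')<t$. Put $\kappa'_\pm=(\kappa'\pm1)/2$ and $\mu=\sqrt{\kappa/\kappa'}>1$.

With $z=\sqrt{1+1/(p\kappa')}$, we have $1/t'=\kappa'_++\kappa'_-z$. So $\kappa'_+/t'-\kappa'=\kappa'_-(\kappa'_-+\kappa'_+z)$ and $(\kappa'_-+\kappa'_+z)^2=1/t'^2+1/p$. Therefore
\begin{equation}\label{eq:tp}
\kappa'_+-\kappa't'=\kappa'_-\sqrt{1+t'^2/p}.
\end{equation}

\noindent\textit{Step I: An objective with a $p$-dimensional family of optima.}
Let $e=e_{r+1}$, and let $Q$ project onto $\mathrm{span}(e_{r-p+1},\dots,e_r)$. Define $\alpha\in(0,\pi/4)$ by $\tan2\alpha=t'/\sqrt p$, and put
\[
A=\diag(3I_{r-p},I_{p+1},0),\qquad\bar X=A-ee^\top,\qquad B=\cos\alpha\;ee^\top-\frac{\sin\alpha}{\sqrt p}\,Q.
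\]
Then $\fn B=1$. For small $\zeta>0$, let
\[
h_0(X)=\tfrac\mu2\Big(\fn{X-A}^2+(\kappa'-1)\big(\ip B{X-\bar X}-\zeta\big)_+^2\Big).
\]
This function is $\mu$-strongly convex and $\mu\kappa'$-smooth, and $\mu\kappa'<\kappa$. By (F1), $h_0\ge\mu/2$ on $\C$. Equality holds at $A-vv^\top$ for every unit $v\in\mathrm{span}(e_{r-p+1},\dots,e_{r+1})$ close enough to $e$. These points form a $p$-dimensional manifold $\mathcal M\subset\C$ whose geometry does not depend on $n$ or $r$.

\medskip
\noindent\textit{Step II: Its tail.}
The gradient of $h_0$ vanishes at $\Xo=A-\lambda B\succeq0$, where $\lambda=(1-1/\kappa')(\cos\alpha-\zeta)$. We have
\[
\sigma_r(\Xo)=1+\lambda\sin\alpha/\sqrt p\in(1,2),\qquad\tail(\Xo)=1-\lambda\cos\alpha>1/\kappa.
\]
At $\zeta=0$,
\[
\kappa'\big(\tail(\Xo)-t'\sigma_r(\Xo)\big)=\kappa'_+-\kappa't'-\kappa'_-\big(\cos2\alpha+t'\sin2\alpha/\sqrt p\big),
\]
which vanishes by \eqref{eq:tp}. So we can fix $\zeta>0$ with $t(h_0)<t$.

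\medskip
\noindent\textit{Step III: Hiding a dip.}
Let $b=\frac18\min\{\mu-1,\kappa-\mu\kappa'\}$ and $d=\sqrt{5\eps/b}$. For small $\eps$ we have $d<1/\kappa$, and $\mathcal M$ contains $N=\Omega(d^{-p})$ points $X_i$ at mutual distances greater than $2d$. Let $S_i$ be the closed ball of radius $d$ about $X_i$, and set
\[
h_i(X)=h_0(X)-b\,d^2\big(1-\fn{X-X_i}^2/d^2\big)_+^2.
\]
The subtracted term has an $8b$-Lipschitz gradient and vanishes near $\Xo$. So $h_i\in\F(\kappa,t)$, with minimizer $\Xo$. We have $h_i(X_i)=\mu/2-5\eps$, while $h_i\ge\mu/2$ on $\C\setminus S_i$. Since $\sigma_r(\Xo)^2<4$, every acceptable output lies in $S_i$. Lemma~\ref{lem:hide} with $J=1$ completes the proof.\qed

\section{Related work}\label{sec:related}

\noindent\textbf{Factored methods with an exactly low-rank optimum.}
The factorization \eqref{eq:factored} was popularized by Burer and Monteiro \cite{BM}. For $t=0$ its theory is now quite precise. Bi, Zhang and Lavaei \cite{BZL} enlarge the region of linear convergence of \cite{BKS} by combining gradient dominance with monotonicity of the objective, a scheme that our proof of Theorem~\ref{thm:fgd} follows. Zhang \cite{Zha} shows that $\kappa<3$ is the sharp condition for the absence of spurious local minima at every $r\ge\rank(\Xo)$.

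\medskip
\noindent\textbf{Factored and projected methods with a tail.}
Park et al.\ \cite{PKCS} carry the analysis of \cite{BKS} over to rectangular matrices. An appendix of \cite{BKS} dispenses with $(A3)$, but it asserts progress only while the objective is above $f(\Xo_r)$. The instances of Theorem~\ref{thm:lower} show that, for $t>1/\kappa$, going below this level can take exponentially many queries. Convergence to the global rank-$r$ optimum is known for the Frobenius loss \cite{ZLTW}, and for matrix sensing with a very small restricted isometry constant \cite{JLLDL}. These results concern $\kappa$ equal or close to $1$.

The closest positive results are those of Barber and Ha \cite{BH} and Ha, Liu and Barber \cite{HLB}. For arbitrary $\kappa$, they obtain local convergence and local uniqueness under the condition $\|\nabla f(\Xc)\|_2<m\,\sigma_r(\Xc)$ at the rank-constrained optimum. That condition and the underlying curvature inequality, which we use in Appendix~\ref{app:pl}, are taken from their work. When $\nabla f(\Xo)=0$, their condition is easily seen to hold for tails below a small multiple of $1/\kappa$. Theorem~\ref{thm:fgd} finds the exact constant, allows an active PSD constraint, and gives a rate for \fgd from an explicit starting point. We know of no earlier oracle lower bound in terms of the tail, and no earlier determination of the optimal ratio.

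\medskip
\noindent\textbf{Hardness and approximation.}
Gillis and Glineur \cite{GG} prove that weighted low-rank approximation is NP-hard. Proposition~\ref{prop:np} shows that this persists for every fixed weight range and every tail above $1/\kappa$. The ratio $\kappa$ for truncation is folklore. Another line of work avoids hardness by letting the output have larger rank than the comparator \cite{JTK,AS}; here the two ranks are equal.

Enumerating a dimension-free number of improving moves is a device borrowed from core-set algorithms \cite{BHI}. Up to scaling, the function $\psi$ also appears in the convex envelopes of Larsson and Olsson \cite{LO}. Table~\ref{tab} collects our bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Relative tail & Guarantee & Obstruction\\
\midrule
\cite{BKS} & $t\le1/(200\kappa^{3/2}\tau)$ & linear rate, to a ball around $\Xo_r$ & --\\
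\midrule
This work & $t<t_1$ & linear rate, to the optimum & --\\
This work & $t_p<t\le1/\kappa$ & ratio $1+\eps$ & $\Omega(\eps^{-p/2})$ queries\\
This work & $t>1/\kappa$ & ratio $(1+\eps)\rho(\kappa,t)$ & $e^{\Omega(r)}$ queries below $\rho(\kappa,t)$\\
\bottomrule
\end{tabular}
\caption{Guarantees for \eqref{eq:factored} as a function of the relative tail.}\label{tab}
\end{table}

\section{Conclusion}

For strongly convex objectives, the tail assumption of \cite{BKS} can be relaxed to $t<t_1$ without changing their update or step size, and no algorithm has a linear rate for $t>t_1$. Approximation schemes survive up to $t=1/\kappa$, after which the optimal ratio is $\rho(\kappa,t)$.

Several questions remain. We have not determined the rate at $t=t_1$, nor whether $\eps^{-p/2}$ is the true complexity between $t_p$ and $t_{p+1}$. For explicitly given quadratics, we prove NP-hardness only at inverse-polynomial accuracy, and ratios below $\rho(\kappa,t)$ may be achievable. It would also be useful to have a practical method with ratio close to $\rho(\kappa,t)$, and to extend the upper bounds to restricted strong convexity.

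\appendix

\section{Main lemma for the approximation ratio}\label{app:rank}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let the matrices have size $r+q$; the claim is trivial unless $q\ge1$. Put $\Delta=X-Y$, and choose an orthogonal projector $Q$ of rank $q$ with $XQ=0$. Let $A=\sigma(Q-PQP)$, so that $\fn A^2=\sigma^2(q-\fn{PQP}^2)$. From $\fn\Delta^2\ge-2\ip\Delta A-\fn A^2$ and $\ip\Delta Q=-\ip YQ$, we get
\[
\fn\Delta^2-2\sigma\ip{P\Delta P}Q\ge2\sigma\ip YQ-\sigma^2q+\sigma^2\fn{PQP}^2.
\]
Let $V=\Pp(\sigma I-Y)$. Then $V=PVP$ and $Y\succeq\sigma I-V$. So the right-hand side is at least
\[
\sigma^2q-2\sigma\ip V{PQP}+\sigma^2\fn{PQP}^2=\sigma^2q+\fn{V-\sigma PQP}^2-\fn V^2.
\]
The matrix $PQP$ has rank at most $q$, and the $q$ largest eigenvalues of $V$ are $(\sigma-\lambda_j(Y))_+$ for $j>r$. By the Eckart--Young theorem, the last expression is at least
\[
\sum_{j>r}\Big(\sigma^2-(\sigma-\lambda_j(Y))_+^2\Big)=\sigma^2\sum_{j>r}\psi\big(\lambda_j(Y)/\sigma\big).
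\]
Finally, $|\ip{P\Delta P}Q|\le\|P\Delta P\|_*$.
\end{proof}

\section{Main lemma for linear convergence}\label{app:pl}

\begin{proof}[Proof of Lemma~\ref{lem:pl}]
Let $t=t(f)\le\bar t$, $X\in\mathcal L$, $G=\nabla f(X)$ and $x=\lambda_r(X)$. Since $\fn D\le\theta$, we have $1-\theta\le x\le2$, and $X$ has rank exactly $r$. Let $\Pi$ project onto $\ker X$, and decompose
\[
G=G_T+W'-W,\qquad W'=\Pp(\Pi G\Pi),\qquad W=\Pp(-\Pi G\Pi).
\]
Put $\omega=\fn{G_T}$, $g=\fn W$ and $\xi=\omega\fn D$. The tangential part $G_T=G-\Pi G\Pi$ satisfies
\begin{equation}\label{eq:omega}
\omega^2\le2\fn{G(I-\Pi)}^2\le2\fn{GU}^2/x.
\end{equation}

\noindent\textit{Step I: Eliminating $Z$ and $W'$.}
Since $Z\succeq0$, we have $\ip HW\le\ip GW=-g^2$. So $g\le\fn H\le\kappa\bar t$, where the second inequality is \eqref{eq:selfbound}. Also $\ip{W'}D=-\ip{W'}\Xo\le0$ and $\ip ZD=\ip ZX\ge0$, so $\ip HD\le\xi-\ip WD$. Now \eqref{eq:I} and \eqref{eq:II} give
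\begin{align}
g^2+\kappa\fn D^2+2\kp\ip WD&\le2\kp\xi,\label{eq:I2}\\
g^2+\kappa\fn D^2+2\ip WD&\le2\xi+\kappa(\kappa-1)\bar t^{\,2}.\label{eq:II2}
\end{align}
In Steps II--IV we assume that $X$ is nearly stationary, in the sense that
\begin{equation}\label{eq:near}
\xi\le\frac{(1-\theta)^2}{16\kappa}.
\end{equation}

\noindent\textit{Step II: Ordering the eigenvalues.}
Put $\nu=g/\kappa\le\bar t$. Then \eqref{eq:II2} reads
\[
\fn{D+W/\kappa}^2\le(\kappa-1)(\bar t^{\,2}-\nu^2)+2\xi/\kappa.
\]
Note that $\kp^2+\kappa-1=\kappa^2-3\km^2\le\kappa^2$. By Cauchy--Schwarz,
\[
\kp\nu+\fn{D+W/\kappa}\le\bar t\sqrt{\kp^2+\kappa-1}+\sqrt{2\xi/\kappa}\le\theta+\sqrt{2\xi/\kappa}<1.
\]
So (F2) gives $\lambda_r(X+W/\kappa)>\kp\nu\ge\|W/\kappa\|_2$. As $XW=0$, the top $r$ eigenvalues of $X+W/\kappa$ must be those of $X$. Hence $x>\kp\nu$.

\medskip
\noindent\textit{Step III: The threshold $t_1$.}
By Step II, the $r$-th eigenvalue of $X+\frac\kp\kappa W$ is $x$, and the later eigenvalues have Euclidean norm $\kp\nu$. For $\Xo$, these two numbers are $1$ and $t$. By (F2) and \eqref{eq:I2},
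\[
(1-x)^2+(\kp\nu-t)^2\le\big\|D+\tfrac\kp\kappa W\big\|_F^2\le\frac{2\kp\xi-g^2}\kappa+\kp^2\nu^2.
\]
Multiplying by $\kappa$ and using $\kp^2-\kappa=\km^2$, we obtain
\[
\kappa(1-x)^2+(g-\kp t)^2\le\km^2t^2+2\kp\xi.
\]
Cauchy--Schwarz now gives $(1-x)+(g-\kp t)\le\km t\sqrt{1+1/\kappa}+2\sqrt{\kappa\xi}$. By the definition of $t_1$ and \eqref{eq:near},
\begin{equation}\label{eq:margin}
x-g\ge1-t/t_1-2\sqrt{\kappa\xi}\ge(1-\theta)/2.
\end{equation}

\noindent\textit{Step IV: Comparing with any feasible point.}
Let $Y\in\C$. The matrix $X$ is a best rank-$r$ approximation of $X+x\Pi$. Expanding $\fn{X+x\Pi-Y}^2\ge\fn{x\Pi}^2$ gives the curvature inequality $2x\ip\Pi Y\le\fn{X-Y}^2$. Moreover, $\ip{W'-W}{X-Y}\le\ip WY\le g\ip\Pi Y$. Strong convexity, \eqref{eq:margin} and $x\le2$ yield
\begin{equation}\label{eq:growth}
f(X)-f(Y)\le\omega\fn{X-Y}-\frac{x-g}{2x}\fn{X-Y}^2\le\omega\fn{X-Y}-\frac{1-\theta}8\fn{X-Y}^2.
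\end{equation}
Maximizing the right-hand side over $\fn{X-Y}$ gives $f(X)-f_r\le2\omega^2/(1-\theta)$.

\medskip
\noindent\textit{Step V: Conclusion.}
If \eqref{eq:near} fails, then $\fn D^2\le1/\kappa$ gives $\omega^2\ge(1-\theta)^4/(256\kappa)$, while $f(X)-f_r\le\kappa\bar t^{\,2}/2\le1/(2\kappa)$. So in both cases
\[
f(X)-f_r\le\frac{128\,\omega^2}{(1-\theta)^4}.
\]
With \eqref{eq:omega} and $x\ge1-\theta$, this proves the first claim. At a minimizer $X=\Xc$ we have $GU=0$, so $\omega=\xi=0$. Then \eqref{eq:growth} is the second claim.
\end{proof}

\section{Hardness for weighted least squares}

\begin{proof}[Proof of Proposition~\ref{prop:np}]
Let $\Gamma$ be a graph on $\{1,\dots,r\}$ with clique number $\omega(\Gamma)$, and let $n=r+1$. For a rational $\zeta\in(0,1-1/\kappa]$ fixed below, set $w_{nn}=\kappa$. Set $w_{ij}=1/(1-\zeta)$ if $i,j\le r$ are equal or non-adjacent, and $w_{ij}=1$ in all remaining cases.

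Each $X\in\C$ lies in a hyperplane $\{X:v^\top Xv=0\}$ with $\|v\|=1$. Conversely, a point of such a hyperplane is not positive definite. So the segment joining it to $\Xo\succ0$ meets $\C$, at a point where $f$ is no larger. Minimizing $f$ over each hyperplane gives
\[
2f_r=\min_{\|v\|=1}\frac{(v^\top\Xo v)^2}{\sum_{ij}v_i^2v_j^2/w_{ij}}.
\]
Write $v_n^2=1-y$ and $v_i^2=yz_i$ for $i\le r$, with $z$ in the probability simplex. The Motzkin--Straus theorem \cite{MS} states that the sum of $z_iz_j$ over ordered pairs of equal or non-adjacent vertices has minimum $1/\omega(\Gamma)$. Hence $2f_r=\Phi(\zeta/\omega(\Gamma))$, where
\[
\Phi(a)=\min_{0\le y\le1}\varphi(y,a),\qquad
\varphi(y,a)=\frac{(t+(1-t)y)^2}{1-(1-1/\kappa)(1-y)^2-ay^2}.
\]
For $0\le a\le1-1/\kappa$ the denominator lies in $[1/\kappa,1]$.

We have $\varphi(0,a)=\kappa t^2$ and $\partial_y\log\varphi(0,0)=2(1/t-\kappa)<0$. So we can fix $\zeta$ with $\Phi(\zeta)<\kappa t^2$. For $a\le\zeta$, each minimizer $y$ has $\varphi(y,0)\le\Phi(\zeta)<\varphi(0,0)$. By continuity, $y\ge y_0$ for a constant $y_0>0$. Evaluating at a minimizer for $a'$ gives
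\[
\Phi(a')-\Phi(a)\ge t^2y_0^2\,(a'-a),\qquad0\le a<a'\le\zeta.
\]
Different clique numbers therefore give values of $2f_r$ at least $t^2y_0^2\zeta/r^2$ apart. Since $\varphi$ is Lipschitz, the $r$ candidate values can be computed on a grid, to within a tenth of this gap, in polynomial time. So for a small constant $c$, knowing $f_r$ within $c/r^2$ determines $\omega(\Gamma)$, which is NP-hard to compute.
\end{proof}

\end{document}
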